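# Global solution of boundary control problems for the Burgers equation and convex conservation laws at small viscosity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study box constrained boundary control of the Burgers equation and of other one-dimensional viscous conservation laws with a smooth, uniformly convex flux, Lipschitz data and no source term. Let $\Lambda$ bound the data, the state, the inverse viscosity and the inverse tolerance. We show that the globally minimal cost can be attained up to the tolerance in time $\exp(C\log^{11}\Lambda)$. Under a dissipativity condition on the boundary, the computed control is admissible. In general it is a feedback law that satisfies the control bounds up to the tolerance. No second-order condition and no smallness of the residual is assumed. For the Burgers equation we also show that there can be $2^{\Lambda^c}$ local minima, and that the exponential time hypothesis excludes a polynomial running time.

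**Keywords:** optimal control, Burgers' equation, global optimization, small viscosity, characteristics, planar separators.

## 1. Introduction

Our subject is the global solution of the problem

$$\min J(y,u,v)=\frac12\int_\Omega\alpha_\Omega|y(1)-z_\Omega|^2dx+\frac12\int_Q\alpha_Q|y-z_Q|^2dx\,dt+\frac12\int_0^1(\beta u^2+\gamma v^2)\,dt \tag{1.1a}$$

subject to

$$y_t-\nu y_{xx}+F(y)_x=0\quad\text{in }Q=(0,1)\times\Omega, \tag{1.1b}$$

$$\nu y_x(\cdot,0)+\sigma_0y(\cdot,0)=u,\qquad \nu y_x(\cdot,1)+\sigma_1y(\cdot,1)=v\quad\text{in }(0,1), \tag{1.1c}$$

$$y(0,\cdot)=y_0\quad\text{in }\Omega=(0,1), \tag{1.1d}$$

$$u_a\le u\le u_b,\qquad v_a\le v\le v_b\quad\text{a.e. in }(0,1). \tag{1.1e}$$

The weights in $J$ are non-negative. The flux $F\in C^\infty(\mathbb R)$ is fixed, $F''\ge1$, and each derivative of order at least two is bounded. The Burgers equation is the case $F(y)=y^2/2$, in which any time horizon can be scaled to $1$.

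For the Burgers equation, Volkwein (2001) characterized quadratic growth at a stationary point by a second-order condition. He expected the problem to have several local minima and noted that the result of a numerical method depends on its starting point. His analysis is therefore local, as is the theory of the SQP method in Tröltzsch and Volkwein (2001). This leaves open how hard it is to find the global minimum, above all for small $\nu$.

Non-uniqueness in tracking problems was established by Pighin (2023) and Christof and Hafemeyer (2022). Positive results often need a smallness condition. Ahmad Ali et al. (2016) impose one on the adjoint state of an elliptic problem, and Trélat et al. (2026) on the target of a Burgers problem with interior control. Convex relaxations give lower bounds without smallness, see Korda et al. (2018) and Pokotylo and Manns (2026). We know of no earlier global method for (1.1) with a running time that is subexponential in both $1/\nu$ and the inverse tolerance $1/\varepsilon$.

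The main obstacle is that parabolic smoothing is lost as $\nu\to0$. Describing an inviscid solution at a fixed time to accuracy $\varepsilon$ takes on the order of $1/\varepsilon$ bits, see De Lellis and Golse (2005) and Ancona et al. (2012). Dynamic programming in time thus faces exponentially many states.

We cut $Q$ along backward characteristics instead. Every interior point is joined to a thin boundary strip by a curve along which the viscous solution is determined, to high accuracy, by a polylogarithmic number of bits. These curves depend on the unknown optimal state, but their descriptions can be enumerated, and four of them suffice to halve the problem. For fixed Lipschitz data and a fixed bound on the state, the resulting running time is

$$\exp\Big(C\log^{11}\frac1{\nu\varepsilon}\Big)\qquad\text{for }\nu,\varepsilon\le\tfrac12 .$$

This is Theorem 4.1. The bounds (1.1e) hold exactly under the dissipativity condition (2.1), and up to $\varepsilon$ otherwise. Theorem 5.1 shows that, under the exponential time hypothesis, the exponent $11$ in Theorem 4.1 cannot be replaced by a number below $5/4$. These are results on complexity, and we do not propose the algorithm for practical use.

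Several ideas come from elsewhere. Backward characteristics are a standard tool of the inviscid theory, see Dafermos (1977). Lemma 3.1 is a Harnack inequality of the type proved by Li and Yau (1986). Together with Lemma 3.2 it is a version, on an interval, of the rate $\nu\log(1/\nu)$ for vanishing viscosity in Chaintron and Daudin (2025) and Cirant and Goffi (2025). The nested domains in Lemma 3.6 follow Bebendorf and Hackbusch (2003). Lemma 4.4 is a variant of a lemma of Lipton and Tarjan (1979). Guessing separators of an unknown optimum is known from geometric optimization, see Adamaszek and Wiese (2013).

Section 2 fixes the setting. The structure of the states is analyzed in Section 3, and Section 4 contains the algorithm. Section 5 treats local minima and the lower bound. The auxiliary results of Section 2 are proved in the Appendix.

## 2. Preliminaries

DEFINITION 2.1 *A* trajectory *is a triple $(y,u,v)$ of bounded functions with $y\in L^2(0,1;H^1(\Omega))$, $y_t\in L^2(0,1;H^1(\Omega)')$, $y(0)=y_0$ and*

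$$\langle y_t,\varphi\rangle+\int_\Omega(\nu y_x\varphi'+F(y)_x\varphi)\,dx=(v-\sigma_1y(\cdot,1))\varphi(1)-(u-\sigma_0y(\cdot,0))\varphi(0)$$

*for all $\varphi\in H^1(\Omega)$ and almost all $t$.*

DEFINITION 2.2 *An instance of (1.1) has* size $\Lambda$ *if $\nu,1/\nu,\beta,\gamma\le\Lambda$ and the functions $y_0,\sigma_0,\sigma_1,\alpha_\Omega,\alpha_Q,z_\Omega,z_Q,u_a,u_b,v_a,v_b$ have supremum norm and Lipschitz constant at most $\Lambda$. We require that the data, $F$ and $F'$ can be evaluated to $m$ digits in time polynomial in $\Lambda$, $m$ and the length of the argument. The instance is* dissipative *if a number $M\in(0,\Lambda]$ is given with*

$$|y_0|\le M,\quad |u_a|,|u_b|\le M|\sigma_0|,\quad |v_a|,|v_b|\le M\sigma_1,\quad -\sigma_0,\ \sigma_1\ge\max_{[-M,M]}|F'|. \tag{2.1}$$

Condition (2.1) does not involve $\nu$ or the cost functional. We call a trajectory *feasible* if it satisfies (1.1e) and $|y|\le\Lambda$, and we consider

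$$J^*=\inf\{J(y,u,v):(y,u,v)\text{ is feasible}\}. \tag{P}$$

Throughout, $\Lambda$ is a sufficiently large integer and $L=\log\Lambda$. The letters $c,C$ denote positive constants depending only on $F$. For an instance that is not dissipative we put $M=\Lambda$.

LEMMA 2.3 *Let $\sigma_0\le0\le\sigma_1$, $|y_0|\le M_0$, $|u|\le M_0|\sigma_0|$ and $|v|\le M_0\sigma_1$. Then there is exactly one trajectory with controls $u,v$, and $|y|\le M_0$.*

REMARK 2.4 *The bound $|y|\le\Lambda$ in (P) is thus automatic for dissipative instances. After enlarging $\Lambda$, it is automatic whenever $-\sigma_0$ and $\sigma_1$ have a positive lower bound. For arbitrary signs a bound has to be imposed. Indeed, $y=(\frac12-x)/(t_*-t)$ solves the Burgers equation with $\sigma_0=-\sigma_1=2\nu$ and $u=v=0$, and it blows up. So Theorem 2.3 of Volkwein (2001) needs a restriction on the coefficients. We do not use that theorem.*

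Let $Q_\rho=[\rho,1-\rho]^2$ for $0<\rho<1/4$.

LEMMA 2.5 *Let $(y,u,v)$ be a trajectory with $|y|,|u|,|v|\le\Lambda$. Then $y=Y_x$ for a solution $Y$ of*

$$Y_t+F(Y_x)=\nu Y_{xx}. \tag{2.2}$$

*With $B=\Lambda^C$ we have $|Y_t|+|y_x|\le B$ and $|y(t,x)-y(s,x)|\le B|t-s|^{1/2}$. Moreover, $y$ is smooth in $Q$ and $\|y\|_{C^3(Q_\rho)}\le(\Lambda/\rho)^C$.*

For $w\in C^2(\overline Q)$ and $i=0,1$ we write $\mathcal B_iw=(\nu w_x+\sigma_iw)(\cdot,i)$ and $J[w]=J(w,\mathcal B_0w,\mathcal B_1w)$. We call $w$ an *$\eta$-solution* if, pointwise,

$$\begin{gathered}|w|\le M+\eta,\quad |w_x|\le B+\eta,\quad |w_t-\nu w_{xx}+F(w)_x|\le\eta,\quad |w(0,\cdot)-y_0|\le\eta,\\ u_a-\eta\le\mathcal B_0w\le u_b+\eta,\qquad v_a-\eta\le\mathcal B_1w\le v_b+\eta.\end{gathered} \tag{2.3}$$

The next two lemmas pass from trajectories to $\eta$-solutions and back. Their constants do not depend on $\rho$ or $\eta$.

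LEMMA 2.6 *Let $\kappa=1-2\rho$ and $S(t,x)=(\kappa^2t+\rho,\kappa x+\rho)$, so that $S(\overline Q)\subset Q_\rho$. If $(y,u,v)$ is feasible, then $\hat y=y\circ S$ is a $\Lambda^C\sqrt\rho$-solution and $J[\hat y]\le J(y,u,v)+\Lambda^C\sqrt\rho$.*

LEMMA 2.7 *Let $w$ be an $\eta$-solution with $\eta\le1$.*

a) *For a suitable constant $K=\Lambda^C$, the feedback law*
$$u=\mathcal B_0w+(\sigma_0+K)(y-w)(\cdot,0),\qquad v=\mathcal B_1w+(\sigma_1-K)(y-w)(\cdot,1) \tag{2.4}$$
*determines a unique trajectory.*

b) *If the instance is dissipative, the pointwise projections $u,v$ of $\mathcal B_0w,\mathcal B_1w$ onto the intervals in (1.1e) determine a feasible trajectory.*

*In both cases $\|y-w\|_\infty+\|u-\mathcal B_0w\|_\infty+\|v-\mathcal B_1w\|_\infty\le\Lambda^C\sqrt\eta$.*

## 3. Estimates along backward characteristics

In this section $(y,u,v)$ is feasible and $Y$ is its potential from Lemma 2.5. From now on, small parameters such as $\rho$ are fixed negative powers of $\Lambda$. Constants may depend on the exponents already chosen.

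Let $F^*$ be the Legendre transform of $F$, so that $0<(F^*)''\le1$. For $Z=(s,\xi)$ and $Z'=(t,x)$ with $s<t$, put

$$d(Z,Z')=(t-s)F^*\Big(\frac{x-\xi}{t-s}\Big).$$

The function $V=d(Z,\cdot)$ satisfies

$$V_t+F(V_x)=0,\qquad F'(V_x)=\frac{x-\xi}{t-s},\qquad 0<V_{xx}\le\frac1{t-s}. \tag{3.1}$$

We fix a sufficiently small $\tau=\Lambda^{-C}$ with $\tau<\min(\rho,1/\nu)$.

LEMMA 3.1 *If $Z=(s,\xi)\in\overline Q$, $Z'=(t,x)\in Q$ and $0<t-s\le1/\nu$, then*

$$Y(Z')\le Y(Z)+d(Z,Z')+C\nu L-2\nu\log\sin\pi x.$$

*Proof.* The definition of $F^*$ gives $d(Z,Z')\ge\Lambda|x-\xi|-(t-s)\max F(\pm\Lambda)$. Since $|Y_x|\le\Lambda$ and $|Y_t|\le B$, it follows that $Y(Z')\le Y(Z)+d(Z,Z')+\nu$ for $t-s\le\tau$. For $t\ge s+\tau$ consider $W=Y(Z)+\nu+V+g$ with

$$g=3\nu\log\frac{t-s}\tau+2\pi^2\nu^2(t-s)-2\nu\log\sin\pi x.$$

We have $g_x^2/2-\nu g_{xx}=-2\pi^2\nu^2$ and $(x-\xi)\pi\cot\pi x\le1$. Hence (3.1) and $F''\ge1$ give

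$$W_t+F(W_x)-\nu W_{xx}\ge g_t+\frac{x-\xi}{t-s}g_x+\frac{g_x^2}2-\nu g_{xx}-\frac\nu{t-s}\ge0.$$

Also $W\ge Y$ at $t=s+\tau$, and $W\to\infty$ at the lateral boundary. The comparison principle yields $Y\le W$. ■

The opposite inequality holds for a suitable starting point.

LEMMA 3.2 *Let $P=(t_1,x_1)\in Q_\rho$. There is a point $b=(t_0,x_0)\in\overline Q$ with $\tau\le t_1-t_0\le1/\nu$ and*

$$Y(P)\ge Y(b)+d(b,P)-C\nu L,$$

*such that $b\in\partial Q$ or $t_1-t_0=1/\nu$.*

*Proof.* Let $t_-=\max(0,t_1-1/\nu)$. Place points $b=(t_b,x_b)$ with spacing $\tau$ on the bottom and the lateral sides of $[t_-,t_1]\times[0,1]$, starting from the lower corners. There are $O(1/\tau)$ of them. Put $V^b=Y(b)+d(b,\cdot)$ and

$$W(t,x)=-2\nu\log\sum_{t_b\le t-\tau}\exp\Big(-\frac{V^b(t,x)}{2\nu}\Big),\qquad t_-+\tau\le t\le t_1.$$

Let $\langle\cdot\rangle$ and $\operatorname{Var}$ denote mean and variance with weights proportional to the summands. Between the times at which new summands enter,

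$$W_t+F(W_x)-\nu W_{xx}=F(\langle V^b_x\rangle)-\langle F(V^b_x)\rangle+\tfrac12\operatorname{Var}(V^b_x)-\nu\langle V^b_{xx}\rangle\le0,$$

because $F''\ge1$. When a summand enters, $W$ jumps downwards.

Let $Z$ lie on the parabolic boundary of the domain of $W$. Some $b$ precedes $Z$ by a time in $[\tau,2\tau]$ and has spatial distance at most $\tau$ from it. Thus $W(Z)\le V^b(Z)\le Y(Z)+\nu$. By comparison, $W(P)\le Y(P)+\nu$. On the other hand, $W(P)\ge\min_bV^b(P)-2\nu\log(C/\tau)$. ■

DEFINITION 3.3 *The* cell *with centre $Z_*=(t_*,x_*)$, speed $p$ and radius $\ell$ is*

$$\mathcal C(Z_*,p,\ell)=\{(t,x):|t-t_*|\le\ell^2/\nu,\ |x-x_*-p(t-t_*)|\le\ell\}.$$

*Its* core *is $\mathcal C(Z_*,p,\ell/4)$. The cell is* calm *if it lies in $Q$ and $|F'(y)-p|\le\nu/(4\ell)$ on it.*

In a calm cell the Reynolds number in the moving frame is small. The *cell coordinates* $s=\nu(t-t_*)/\ell^2$ and $\zeta=(x-x_*-p(t-t_*))/\ell$ map a cell onto $[-1,1]^2$.

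LEMMA 3.4 *Let $p=F'(\bar y)$ for a constant $\bar y$. Suppose that $Y-\bar yx+F(\bar y)t$ has oscillation $O(\nu L)$ on $\mathcal C(Z_*,p,\ell)\subset Q$. Then $\mathcal C(Z_*,p,c\ell/L)$ is calm for small $c$.*

*Proof.* In cell coordinates, $U=(Y-\bar yx+F(\bar y)t)/\nu$ solves $U_s+H(U_\zeta)=U_{\zeta\zeta}$, where $H(0)=H'(0)=0$ and $1\le H''\le C$. Put $w=U_\zeta=\ell(y-\bar y)/\nu$ and $\mathcal L=\partial_s+H'(w)\partial_\zeta-\partial_\zeta^2$. Then

$$\mathcal Lw=0,\qquad \mathcal LU=wH'(w)-H(w)\ge w^2/2.$$

We use Bernstein's method. Let $0\le\chi\le1$ be smooth, zero near the boundary of the cell, and one on the cell of half the radius. For a constant $k$, consider a maximum point of $\pm\chi^2w-kU$. If $\chi\ne0$ there, then $\pm(\chi^2w_\zeta+2\chi\chi_\zeta w)=kw$, and therefore

$$0\le\mathcal L(\pm\chi^2w-kU)\le|w\mathcal L\chi^2|+4|\chi\chi_\zeta w_\zeta|-\frac k2w^2\le\Big(C-\frac k2\Big)w^2+\frac{C(1+k)|w|}\chi.$$

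Choosing $k=2C+2$ bounds $\chi|w|$ at that point by a constant. This bound is trivial if $\chi=0$ there. Hence $\chi^2|w|\le C+k\operatorname{osc}U\le CL$ everywhere. So $|F'(y)-p|\le CL\nu/\ell$ on the cell of half the radius, which gives the claim. ■

The following theorem is the basis of the algorithm. It holds however many shock layers the state contains.

THEOREM 3.5 *Every $P\in Q_\rho$ is joined to the complement of $Q_\rho$ by a curve that is covered by the cores of $O(L^3)$ calm cells. The parameters of these cells can be taken to be dyadic numbers with $O(L)$ digits. In particular, $|p|,1/\ell\le\Lambda^C$.*

*Proof.* Take $b$ from Lemma 3.2. Let $x=g(t)$ be the segment from $b$ to $P$ and $p=F'(\bar y)$ its slope. Then $|p|\le1/(t_1-t_0)\le1/\tau$. Put $r(t)=\min(t-t_0,t_1-t)$. For $Z=(t,x)$ with $t_0<t<t_1$ and $z=x-g(t)$, Taylor's formula gives

$$\begin{aligned}d(b,Z)&\le(t-t_0)F^*(p)+\bar yz+z^2/(2r(t)),\\ d(Z,P)&\le(t_1-t)F^*(p)-\bar yz+z^2/(2r(t)).\end{aligned}$$

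Lemma 3.1 for the pair $b,Z$ bounds $Y(Z)$ from above. Lemma 3.1 for the pair $Z,P$, together with Lemma 3.2, bounds it from below. Using $F^*(p)=p\bar y-F(\bar y)$ we obtain

$$|Y(Z)-Y(b)-\bar y(x-x_0)+F(\bar y)(t-t_0)|\le C\nu L+\frac{z^2}{2r(t)}-2\nu\log\sin\pi x. \tag{3.2}$$

The segment may run close to the lateral boundary, so we bend it inwards. Put

$$\tilde g(t)=g(t)+\theta(t)\big(\tfrac12-g(t)\big),\qquad\theta=\tfrac14\sqrt{\nu r}\le\tfrac14.$$

Let $r_0=\Lambda^{-C}$, to be chosen below. Fix $t_*$ with $r(t_*)\ge r_0$, and mark values at $t_*$ by a star. We claim that Lemma 3.4 applies to the cell with centre $(t_*,\tilde g_*)$, speed $p$ and radius $\theta_*/4$.

By symmetry we may assume $g_*\le1/2$. The cell has $|t-t_*|\le r_*/2$. Since $g$ and $1-g$ are affine and non-negative for $|t-t_*|\le r_*$, we have $g_*/2\le g(t)\le3/4$ in the cell. Its centre line $g(t)+\theta_*(\frac12-g_*)$ therefore stays in $[\theta_*/2,7/8]$, and the cell has distance at least $\theta_*/4$ from the lateral boundary. On the cell, $|z|\le\theta_*$ and $r\ge r_*/2$. The right-hand side of (3.2) is thus $O(\nu L)$, which proves the claim.

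We obtain a calm cell of radius $c\theta_*/L$. Since $|\tilde g'-p|\le\theta/r$, its core contains the curve for $|t-t_*|\le c'r_*/L^2$. The part $r\ge r_0$ of the curve is therefore covered by

$$O\Big(L^2\int_{r\ge r_0}\frac{dt}{r(t)}\Big)=O(L^3)$$

cores.

It remains to treat the ends. The cell $\mathcal C(P,0,\ell_0)$ is calm for a suitable $\ell_0=\Lambda^{-C}$, because $|y|\le\Lambda$. The two arcs on which $r\le r_0$ have diameter $O(r_0/\tau+\sqrt{\nu r_0})$. Choose $r_0<\tau/4$ so small that the upper arc lies in the core of $\mathcal C(P,0,\ell_0)$ and the lower arc lies within $\rho/2$ of $b$. If $b\in\partial Q$, we discard the lower arc and have the required curve.

Otherwise $t_1-t_0=1/\nu$ and $|p|\le\nu$. We then follow the curve only down to $t_*=(t_0+t_1)/2$ and continue at constant time to $x=\rho/2$. On the cell with centre $(t_*,x)$, speed $p$ and radius $\min(x,1-x)/4$, we have $|z|\le1$ and $r\ge1/(4\nu)$. So (3.2) and Lemma 3.4 apply again, and $O(L^2)$ further cores suffice.

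All these inequalities persist, after decreasing the constants, under sufficiently small perturbations of size $\Lambda^{-C}$. The cell parameters can therefore be rounded. ■

LEMMA 3.6 *Let $\delta$ be a fixed negative power of $\Lambda$. For each cell $\mathcal C(Z_*,p,\ell)$ of Theorem 3.5 there is a string of $O(L^7)$ bits from which $y$ can be computed on $\mathcal C(Z_*,p,\ell/2)$ with error at most $\delta$. The decoding procedure does not depend on $y$ and takes time $\Lambda^C$.*

*Proof.* In cell coordinates, $y$ becomes a solution $w$ of

$$w_s-w_{\zeta\zeta}+G(w)_\zeta=0\quad\text{in }D_0=[-1,1]^2.$$

Since the cell is calm, we may define $G$ by $G(0)=0$ and by truncating $G'=\ell(F'-p)/\nu$ to $[-\frac14,\frac14]$. Let $\Gamma$ be the heat kernel and $\mathcal Kf=-\Gamma_\zeta*f$. From $\|\Gamma_\zeta(s,\cdot)\|_{L^1}=(\pi s)^{-1/2}$ we see that $\mathcal K$ has norm less than $2$ on $L^\infty(D_0)$.

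Let $m=\lceil CL\rceil$ with $C$ large, and $D_j=(1-\frac j{2m})D_0$. For $j<m$ the function

$$\psi_j=w-\mathcal K(1_{D_j}G(w))$$

solves the heat equation in $D_j$ and is bounded by $2\Lambda$. Apply the interior gradient estimate repeatedly, shrinking the domain by $1/(4m^2)$ each time. This gives

$$|\partial_\zeta^k\psi_j|\le2\Lambda(C_0m^2)^k\quad\text{on }D_{j+1},\qquad k\le2m.$$

Divide $D_{j+1}$ into $O(m^4)$ rectangles whose sides satisfy $C_0^2m^4\Delta s+C_0m^2\Delta\zeta\le m/6$. Since $\partial_s\psi_j=\partial_\zeta^2\psi_j$, the Taylor polynomial of degree $m-1$ on such a rectangle has error at most

$$2\Lambda(m/6)^m/m!\le2\Lambda2^{-m}.$$

It is determined by the $2m$ numbers $(C_0m^2)^{-k}\partial_\zeta^k\psi_j$, $k<2m$, at the centre. Rounding them to multiples of $2^{-2m}$ adds an error of at most $2^{-2m}e^{m/6}$. Thus $O(m^7)$ bits describe functions $\tilde\psi_0,\dots,\tilde\psi_{m-1}$ with $|\tilde\psi_j-\psi_j|\le3\Lambda2^{-m}$ on $D_{j+1}$.

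The decoder starts with $w_0=0$. It defines $w_{j+1}$ on $D_{j+1}$ as a piecewise constant function on a mesh of width $\Lambda^{-C}$, by evaluating $\tilde\psi_j+\mathcal K(1_{D_j}G(w_j))$ at the mesh centres to accuracy $2^{-m}$. This takes time $\Lambda^C$. By the Hölder bound of Lemma 2.5, a fine enough mesh gives

$$\|w-w_{j+1}\|_{L^\infty(D_{j+1})}\le\tfrac12\|w-w_j\|_{L^\infty(D_j)}+C\Lambda2^{-m}.$$

Hence $|w-w_m|\le C\Lambda2^{-m}\le\delta$ on $D_m=[-\frac12,\frac12]^2$. ■

## 4. Global solution of the control problem

THEOREM 4.1 *Let $F$ be as in Section 1. There is a deterministic algorithm with the following property. Given an instance of size $\Lambda$ with $J^*<\infty$, and $\varepsilon=1/\Lambda$, it runs in time $\exp(C\log^{11}\Lambda)$ and space $\Lambda^C$. It returns a number $\hat J$ and controls whose trajectory satisfies*

$$J(y,u,v)\le J^*+\varepsilon,\qquad J(y,u,v)-\varepsilon\le\hat J\le J^*+\varepsilon.$$

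a) *For arbitrary $\sigma_0,\sigma_1$ the controls have the feedback form (2.4) with a piecewise polynomial $w$. They violate (1.1e) pointwise by at most $\varepsilon$.*

b) *For a dissipative instance the controls are explicit functions of time and satisfy (1.1e). In particular, $|\hat J-J^*|\le\varepsilon$.*

In both cases $\hat J-\varepsilon$ is a lower bound for $J^*$, against which any locally optimal control can be measured.

We first discretize. Choose $\eta$, $\rho$ and $h$, in this order, as sufficiently small negative integer powers of $\Lambda$. By Lemma 2.6 we may arrange that, for every feasible trajectory, $\hat y=y\circ S$ is an $\eta$-solution with $J[\hat y]\le J(y,u,v)+\eta$. By Lemma 2.5, $\|\hat y\|_{C^3}\le A=\Lambda^C$, where $A$ does not depend on $h$.

Let $\mathcal G$ be the square grid graph with nodes $(h\mathbb Z)^2\cap\overline Q$. A *label* at a node $n$ is a polynomial $q_n(t,x)$ of degree at most two. Labels are *consistent* if the following two conditions hold.

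(i) At the point $n$, the polynomial $q_n$ satisfies those inequalities (2.3) that apply there, with $3\eta$ in place of $\eta$, and its derivatives are bounded by $2A$.

(ii) For adjacent nodes $n,n'$ and $|\alpha|\le2$ we have $|\partial^\alpha(q_n-q_{n'})(n)|\le10Ah^{3-|\alpha|}$.

Replacing the integrals in $J[\cdot]$ by Riemann sums over the nodes defines the cost $J_h=\sum_nc_n(q_n)$ of a labelling.

Given a feasible trajectory, we call $q_n$ *accurate* if its derivatives of order at most two at $n$ differ from those of $\hat y$ by at most $h^3$.

LEMMA 4.2 a) *Accurate labels are consistent. If $\bar c_n$ is the supremum of $c_n$ over the accurate labels, then $\sum_n\bar c_n\le J(y,u,v)+2\eta$.*

b) *From a consistent labelling of $\mathcal G$ one computes in time $\Lambda^C$ a piecewise polynomial $4\eta$-solution $w$ with $|J[w]-J_h|\le\eta$.*

*Proof.* Part a) follows from Taylor's formula once $\Lambda^CA^2h\le\eta$. Accurate labels satisfy (i) and (ii) with room to spare, so rounding errors in testing these conditions play no role.

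For b), let $\{\chi_n\}$ be a piecewise polynomial $C^2$ partition of unity such that $\chi_n$ is supported in the squares adjacent to $n$ and $|\partial^\alpha\chi_n|\le Ch^{-|\alpha|}$. Put $w=\sum_n\chi_nq_n$. On a square with corner $n$ we have $w-q_n=\sum_{n'}\chi_{n'}(q_{n'}-q_n)$. Hence (ii) gives $|\partial^\alpha(w-q_n)|\le CAh^{3-|\alpha|}$ for $|\alpha|\le2$. Consequently $|\partial^\alpha w-\partial^\alpha q_n(n)|\le CAh$ on that square, and the claim follows for small $h$. ■

LEMMA 4.3 *There is a procedure, running in time $\Lambda^C$, that turns each string of $CL^{10}$ bits into a labelling of a subset of $\mathcal G$ and has the following property. For every feasible trajectory and every node $n$, some string produces only accurate labels, and the labelled set contains a path from $n$ to the boundary of $\mathcal G$.*

*Proof.* The string lists the cells of Theorem 3.5 for $P=S(n)$, together with their descriptions from Lemma 3.6 for $\delta=h^{12}$. The procedure labels each node $n'$ for which $S(n')$ lies in one of the cells $\mathcal C(Z_*,p,\ell/3)$. It computes the derivatives at $n'$ by difference quotients with step $h^4$. Their error is at most $CAh^4\le h^3$. Strings that do not have the required format produce the empty labelling.

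Pull the curve of Theorem 3.5 back by $S$ and stop it when it first reaches $\partial Q$. The corners of the grid squares that it meets form a connected set containing $n$ and a boundary node. The bounds on $|p|$ and $1/\ell$ do not depend on $h$, so all these corners are labelled if $h$ is small. ■

Paths obtained in this way may cross each other. The following separator lemma allows for that.

LEMMA 4.4 *For each node $n$ let $\Pi_n$ be a path in $\mathcal G$ from $n$ to the boundary. For every non-empty set $R$ of nodes, one can remove at most four of these paths so that each remaining component contains at most $|R|/2$ nodes of $R$.*

*Proof.* Add a vertex $\infty$ adjacent to all boundary nodes. This gives a graph on the sphere whose faces have three or four vertices. Extend every $\Pi_n$ to $\infty$, and let $\Pi_\infty$ be trivial. For an edge $e=nn'$, the sum $Z_e=\Pi_n+e+\Pi_{n'}$ is a cycle modulo $2$.

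Fix a face $f_0$. Every cycle $Z$ modulo $2$ bounds a unique set of faces that excludes $f_0$. The indicator $I_Z$ of this set is linear in $Z$. If $H$ is a connected set of nodes disjoint from $Z$, then $I_Z$ has a common value $I_Z(H)$ on all faces touching $H$.

Call a set *heavy* if it contains more than half of $R$, and suppose that the lemma is false. For each face $f$, removing the paths of its vertices then leaves a heavy component $H_f$. For an edge $e$ of $f$, the set $H_f$ lies in the unique heavy component $H_e$ left by the two paths of $e$. Since $\sum_{e\subset\partial f}Z_e=\partial f$, we have modulo $2$

$$\sum_{e\subset\partial f}I_{Z_e}(H_e)=I_{\partial f}(H_f)=\begin{cases}1,&f=f_0,\\0,&f\ne f_0.\end{cases}$$

The last equality holds because $f$ does not touch $H_f$. Summing over all faces counts each edge twice and gives $0=1$. ■

ALGORITHM 4.5 (Recursive separation) *The input is a connected set $R$ of unlabelled nodes, together with labels on all its neighbours outside $R$.*

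a) *Run through all quadruples of strings of Lemma 4.3. For each, let $\Sigma$ be the set of nodes labelled by at least one of the four strings, and give each node of $R\cap\Sigma$ its first label.*

b) *Discard the quadruple if a component of $R\setminus\Sigma$ has more than $|R|/2$ nodes, or if the new and the given labels together are not consistent.*

c) *Call the algorithm for each component of $R\setminus\Sigma$. Discard the quadruple if one of these calls fails.*

d) *Return the cheapest labelling of $R$ found. If there is none, report failure.*

*Proof of Theorem 4.1.* Run Algorithm 4.5 with $R=\mathcal G$. Different components of $R\setminus\Sigma$ are not adjacent, so every returned labelling is consistent.

Fix a feasible trajectory. We claim that a call whose given labels are accurate succeeds, with cost at most $\sum_{n\in R}\bar c_n$. By Lemmas 4.3 and 4.4, some quadruple produces only accurate labels and leaves components of size at most $|R|/2$. It passes step b) by Lemma 4.2 a). The calls in step c) again receive accurate labels, so the claim follows by induction on $|R|$.

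The algorithm does not depend on the trajectory that we fixed. The cost $\hat J$ of its output therefore satisfies $\hat J\le J^*+2\eta$. Lemma 4.2 b) and Lemma 2.7 now give controls and a trajectory with

$$|J(y,u,v)-\hat J|\le\Lambda^C\sqrt\eta.$$

They violate (1.1e) by at most $\Lambda^C\sqrt\eta$ in case a), and not at all in case b). Here $C$ does not depend on the choice of $\eta$, so the asserted inequalities hold if $\eta$ is a small enough power of $\Lambda$.

The recursion has depth $O(L)$. Each call tries $\exp(CL^{10})$ quadruples and makes at most $|\mathcal G|\le\Lambda^C$ further calls for each of them. The total time is $\exp(CL^{11})$. Each level stores only one quadruple and a bounded number of labellings. ■

## 5. Local minima and a lower bound

In this section we consider the Burgers equation with

$$\nu=\alpha_Q=\beta=\gamma=\sigma_1=-\sigma_0=1,\quad y_0=\alpha_\Omega=v_a=v_b=0,\quad 0\le u_b=-u_a\le1. \tag{5.1}$$

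These instances are dissipative, and only $z_Q$ and $u_b$ vary. The exponential time hypothesis asserts that, for some $c>0$, 3-SAT with $n$ variables cannot be decided in time $2^{cn}$. It implies that 3-colourability of graphs with $n$ vertices cannot be decided in time $2^{o(n)}$, see Impagliazzo et al. (2001).

THEOREM 5.1 a) *For every $n\ge2$ there is an instance (5.1) of size $n^C$ with $2^n$ distinct local minimizers in $L^2(0,1)$, all but one of which have cost at least $J^*+1$.*

b) *Under the exponential time hypothesis, no deterministic algorithm computes $J^*$ with error $1/\Lambda$ for all instances (5.1) of size $\Lambda$ in time $\exp(o(\log^{5/4}\Lambda))$.*

The proof uses short pulses of the control. For $\xi\in[-1,1]^n$ put

$$H(t,x)=\sum_{s_j<t}\frac{b_j\xi_j}{\sqrt{t-s_j}}\,e^{-x^2/(4(t-s_j))},\qquad \Phi(\xi)=\sum_i\big(c_iH(t_i,x_i)^2+d_iH(t_i,x_i)\big).$$

We call $\Phi$ a *pulse functional of size $N$* if there are at most $N$ pulses $j$ and $N$ readings $i$, and if the parameters are rational numbers with $O(\log N)$ digits satisfying

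$$1\le s_j,t_i\le N,\quad 0\le x_i\le N,\quad 0<b_j\le N,\quad |c_i|,|d_i|\le N,$$

$$|t_i-s_j|\ge1/N,\qquad |s_j-s_k|\ge1/N\quad(j\ne k).$$

LEMMA 5.2 *From a pulse functional of size $N$ one computes in time $N^C$ an instance (5.1) of size $N^C$, a constant $J_0$ and a continuous linear map $u\mapsto\xi(u)$ that sends the admissible controls onto $[-1,1]^n$, such that $|J-J_0-\Phi(\xi(u))|\le1/N$ for every admissible $u$.*

*Proof.* We choose $\omega$ and then $\ell$ as small negative powers of $N$. Write $y(t,x)=\ell^2w(t/\ell^2,x/\ell)$ and $u(t)=\ell g(t/\ell^2)$. Then

$$w_t-w_{xx}+\ell^3ww_x=0,\qquad(w_x-\ell w)(\cdot,0)=g,\qquad(w_x+\ell w)(\cdot,1/\ell)=0.$$

Define $u_b$ by the constraint $|g|\le\sqrt\pi\sum_jb_j\chi_j$, where $\chi_j$ is the hat function with integral one and support $|t-s_j|\le\omega$. Put

$$\xi_j(u)=-\frac1{\sqrt\pi\,b_j}\int_{|t-s_j|\le\omega}g\,dt,\qquad k(t,x)=-\int_0^t\frac{g(s)}{\sqrt{\pi(t-s)}}\,e^{-x^2/(4(t-s))}ds.$$

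The function $k$ solves the heat equation on the half-line with $k_x(\cdot,0)=g$. Let $W=(N/\omega)^C$ and $t\le2N$. Then $|k|+|k_x|\le W$, and $|k|+|k_x|\le\ell W$ for $x\ge1/(2\ell)$. Lemma 2.3 gives $|y|\le\|u\|_\infty\le\ell W\le1$, so the drift $a=\ell^3w$ satisfies $|a|\le\ell$.

The difference $E=w-k$ obeys $|E_t-E_{xx}+aE_x|\le\ell W$, and its Robin data are bounded by $2\ell W$. Comparison with $\pm4\ell W(e^{-x}+e^{x-1/\ell}+5t)$ gives $|E|\le CN\ell W$. Within distance $\omega$ of a reading point we thus have

$$w=H(t_i,x_i)+O(N^C\omega+N\ell W).$$

Let $\delta_i$ be a piecewise polynomial $C^3$ probability density, scaled to have support in that neighbourhood and in $x>0$. Let $\vartheta(x)$ be a cut-off of the same smoothness that drops from $1$ to $0$ on $[1/(2\ell),1/(2\ell)+1]$. Put

$$\lambda=\vartheta(x)\int_0^x\sum_ic_i\delta_i(t,x')\,dx',\qquad\mu=\sum_id_i\delta_i-2\ell^{-3}(\lambda_t+\lambda_{xx}).$$

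Testing the equation with $\lambda$ converts a linear functional of $w$ into a quadratic one:

$$\iint\mu w=\iint\Big(\sum_id_i\delta_iw+\lambda_xw^2\Big)=\Phi(\xi(u))+O(N^C\omega+\ell W^C).$$

The term containing $\vartheta'$ is included in the error, since $w=O(N\ell W)$ on its support. Finally set $z_Q(t,x)=-\ell^{-5}\mu(t/\ell^2,x/\ell)$ and $J_0=\frac12\|z_Q\|^2_{L^2(Q)}$. Then $J=J_0+\iint\mu w+O(\ell^2W^2)$. ■

*Proof of Theorem 5.1.* a) Take $s_j=j$ and $b_j=\sqrt\tau$, with readings at $(j+\tau,0)$. There $H=\xi_j+O(n\sqrt\tau)$. For $\tau=n^{-C}$, Lemma 5.2 yields an instance with

$$\Big|J-J_0-\sum_j(\xi_j-4\xi_j^2)\Big|\le\frac14.$$

For $e\in\{-1,1\}^n$, minimize $J$ over the admissible controls with $e_j\xi_j(u)\ge0$ for all $j$. A minimizer exists, since this set is weakly compact and the states are equicontinuous by Lemma 2.5. It has $\xi_j\ne0$ for all $j$, because replacing $\xi_j=0$ by $e_j$ lowers the sum by at least $3$. It is therefore a local minimizer of (P). Its cost differs from $J_0+\sum_j(e_j-4)$ by at most $1/4$. This proves a).

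b) We reduce 3-colourability to (P) in three steps.

*Step 1.* Split the $n$ vertices of a graph into $k=\lceil n^{1/5}\rceil\ge2$ groups of equal size, adding isolated vertices if necessary. Encode the colourings of a group by $E=\{0,\dots,N_0-1\}$, where $N_0=3^{\lceil n/k\rceil}$. For $i<j$ let $E_{ij}$ consist of the numbers $a+N_0a'$ for which $a,a'\in E$ properly colour the union of the groups $i$ and $j$. We may assume that no $E_{ij}$ is empty. In $K=k(k+1)/2$ real variables, consider

$$\Psi=\sum_i\operatorname{dist}(a_i,E)^2+\sum_{i<j}\big(\operatorname{dist}(a_{ij},E_{ij})^2+(a_{ij}-a_i-N_0a_j)^2\big)$$

on $[-N_0^2,N_0^2]^K$. Its minimum is zero if the graph is 3-colourable. Conversely, suppose that $\Psi<(4N_0)^{-2}$ at some point. The nearest elements of the sets $E$ and $E_{ij}$ then satisfy $|a_{ij}-a_i-N_0a_j|<1$, so they define a proper colouring.

*Step 2.* For a finite set $E'=\{e_0<e_1<\cdots\}$, the function $\operatorname{dist}(a,E')^2-a^2$ is concave and piecewise affine. Up to an affine function it equals

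$$-\sum_r(e_r-e_{r-1})\Big|a-\frac{e_{r-1}+e_r}2\Big|.$$

We use $-|z|=\min_{|\zeta|\le1}\zeta z$ and scale the variables to $[-1,1]$. Then $\min\Psi$ is the minimum over a unit cube of

$$\Psi_1=\mathcal Q(\xi_1,\dots,\xi_K)+\sum_{r=1}^R\zeta_r(\alpha_r\xi_{j(r)}+\beta_r).$$

Here $\mathcal Q$ is a quadratic polynomial, and $R$ and all coefficients are bounded by $(KN_0)^C$.

*Step 3.* We approximate $\Psi_1-\mathcal Q(0)$ by a pulse functional. By Erdős and Turán (1941), there are explicit positive integers $m_1,\dots,m_K=O(K^2)$ whose sums $m_i+m_j$, $i\le j$, are distinct. Represent $\xi_j$ by a pulse of amplitude one at $s_j=2-1/(4m_j)$. These times are at least $cK^{-4}$ apart. The contribution of these pulses to $H(2,x)$ is

$$\sum_j2\sqrt{m_j}\,\xi_jz^{m_j},\qquad z=e^{-x^2}.$$

Up to known factors, each $\xi_j$ is a coefficient of this polynomial and each $\xi_i\xi_j$ is a coefficient of its square. Lagrange interpolation at $O(K^2)$ equidistant points $z\in[\frac12,1]$ extracts these coefficients with weights bounded by $C^{K^2}$. So readings at time $2$ reproduce $\mathcal Q-\mathcal Q(0)$.

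Represent $\zeta_r$ by a pulse of amplitude $\sqrt\tau$ at $s_r'=s_{j(r)}+r\Delta$, where $\tau\ll\Delta\ll K^{-4}/R$. These pulses change the readings at time $2$ by $O(RK\sqrt\tau)$. The readings $H_\pm=H(s_r'\pm\tau,0)$ satisfy, for small $\tau$,

$$\begin{aligned}H_+-H_-&=\zeta_r+O\big(K\tau\Delta^{-3/2}+R\sqrt{\tau/\Delta}\big),\\ \tfrac12\sqrt{r\Delta}\,(H_++H_-)&=\xi_{j(r)}+O\big(K^3\sqrt{R\Delta}\big).\end{aligned}$$

The first line approximates $\zeta_r$. The product of the two lines is a multiple of $H_+^2-H_-^2$ and approximates $\zeta_r\xi_{j(r)}$.

Choose $\Delta$ and then $\tau$ as small negative powers of $N_1=2^{K^2}N_0$, and round all parameters. We obtain a pulse functional of size $N_1^C$ that differs from $\Psi_1-\mathcal Q(0)$ by at most $(4N_0)^{-2}/10$. By Lemma 5.2 and Step 1, 3-colourability is decided by computing $J^*$ to accuracy $1/\Lambda$ for an instance with

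$$\log\Lambda=O(k^4+n/k)=O(n^{4/5}).$$

The reduction takes time $2^{O(n^{4/5})}$. An algorithm as in b) would therefore decide 3-colourability in time $2^{o(n)}$. ■

## Appendix A. Proofs of the results in Section 2

### A.1. Proof of Lemma 2.3

Extend $F$ affinely outside $[-M_0,M_0]$. For this Lipschitz flux, the Galerkin method gives a weak solution. Test the equation with $(y-M_0)^+$. The boundary terms have the dissipative sign, and the convective term is absorbed by Young's inequality. Gronwall's inequality gives $y\le M_0$, and likewise $y\ge-M_0$. So $y$ solves the original equation. Uniqueness among bounded solutions follows from the energy estimate for the difference. ■

### A.2. Proof of Lemma 2.5

Define

$$Y(t,x)=\int_0^xy(t,\xi)\,d\xi+\int_0^t(u-\sigma_0y-F(y))(s,0)\,ds.$$

The weak formulation gives (2.2). It also shows that $Y_t$ equals $u-\sigma_0y-F(y)$ at $x=0$ and $v-\sigma_1y-F(y)$ at $x=1$. Let $B_0=\Lambda^C$ bound these two expressions and $|F(y_0)|+\nu|y_0'|$.

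The comparison principle holds for (2.2), since a difference satisfies a linear inequality with bounded drift. Comparison with $Y(0,x)\pm B_0t$ gives $|Y(s,\cdot)-Y(0,\cdot)|\le B_0s$. Comparison of $Y(\cdot+s,\cdot)$ with $Y\pm B_0s$ then gives $|Y_t|\le B_0$. The bound on $y_x$ follows from (2.2). The Hölder bound follows by interpolation between $Y(t)-Y(s)$ and its second derivative in $x$.

Around a point of $Q_\rho$, scale a parabolic cylinder of radius $(\rho/\Lambda)^C$ to unit size and divide $y$ by $\Lambda$. The equation becomes $w_s-w_{\zeta\zeta}+G(w)_\zeta=0$ with $|w|\le1$ and $\|G'\|_{C^8[-1,1]}\le1$. The interior Hölder and Schauder estimates of Ladyzhenskaya et al. (1968), Chapters III–V, show that $w$ is smooth and bound its $C^3$ norm near the centre by an absolute constant. Scaling back completes the proof. ■

### A.3. Proof of Lemma 2.6

The residual of $\hat y$ in (1.1b) is $(1-\kappa)F(\hat y)_x=O(\Lambda^C\rho)$. By Lemma 2.5, $|\hat y-y|\le\Lambda^C\sqrt\rho$, and clearly $|\hat y|\le M$ and $|\hat y_x|\le B$. It remains to treat the boundary values. We show that

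$$\mathcal B_0\hat y(t)=\int_0^\rho\omega(s)\,u(\kappa^2t+\rho-s)\,ds+O(\Lambda^C\sqrt\rho) \tag{A.1}$$

for a probability density $\omega$ that does not depend on $t$.

Put $t'=\kappa^2t+\rho$ and $D=[t'-\rho,t']\times[0,\sqrt\rho]$. A forward difference quotient $\psi$ of $Y$ in time satisfies

$$\psi_t-\nu\psi_{xx}=-(a\psi)_x+a_x\psi,$$

where $a$ is a mean value of $F'$ and $|\psi|,|a|,|a_x|\le\Lambda^C$. The Dirichlet heat kernel of an interval has $L^1$ norm at most one, and its spatial derivative has $L^1$ norm at most $C(\nu s)^{-1/2}$ at time $s$. By Duhamel's formula, $\psi$ differs in $D$ by $O(\Lambda^C\sqrt\rho)$ from the solution of the heat equation with the same values on the parabolic boundary.

Consider the caloric measure of $D$ at $(t',\rho)$. It gives mass at most $\sqrt\rho$ to the right side, by comparison with $x/\sqrt\rho$. It gives mass at most $\sqrt{\rho/\nu}$ to the bottom, by comparison with the half-line. Let $\omega$ be its normalized density on the left side. Passing to the limit in the difference quotient, we find

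$$(\nu y_x-F(y))(t',\rho)=\int_0^\rho\omega(s)\,(u-\sigma_0y-F(y))(t'-s,0)\,ds+O(\Lambda^C\sqrt\rho).$$

Since $y$ and $\sigma_0$ oscillate by $O(\Lambda^C\sqrt\rho)$ on $D$, this proves (A.1).

The control bounds are Lipschitz continuous, so (A.1) gives the inequalities for $\mathcal B_0\hat y$ in (2.3). Jensen's inequality gives $\|\mathcal B_0\hat y\|_{L^2}^2\le\kappa^{-2}\|u\|_{L^2}^2+\Lambda^C\sqrt\rho$. The right boundary is treated in the same way. ■

### A.4. Proof of Lemma 2.7

Let $(y,u,v)$ be a trajectory. Put $e=y-w$ and $a=\int_0^1F'(w+se)\,ds$. Then $|e_t-\nu e_{xx}+(ae)_x|\le\eta$. Testing with Lipschitz approximations of $\operatorname{sgn}e$ gives

$$\begin{aligned}\|e(t)\|_{L^1}\le{}&2\eta+\|u-\mathcal B_0w\|_{L^1}+\|v-\mathcal B_1w\|_{L^1}\\&+\int_0^t\Big(\big((a+\sigma_0)|e|\big)(s,0)-\big((a+\sigma_1)|e|\big)(s,1)\Big)ds.\end{aligned} \tag{A.2}$$

In case a), choose $K\ge\nu(B+1)$ with $K\ge|F'|$ on $[-\Lambda-2,\Lambda+2]$. The law (2.4) is equivalent to

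$$\nu y_x-Ky=\nu w_x-Kw\ \text{ at }x=0,\qquad\nu y_x+Ky=\nu w_x+Kw\ \text{ at }x=1.$$

By Lemma 2.3 this problem has a unique bounded solution, and $|y|\le\Lambda+2$. Apply (A.2) with the coefficients $-K,K$ in place of $\sigma_0,\sigma_1$. The boundary data of $y$ and $w$ agree, and the integral is non-positive. Hence $\|e(t)\|_{L^1}\le2\eta$.

In case b), Lemma 2.3 gives a trajectory with $|y|\le M$. The projections change the boundary data by at most $\eta$. By (2.1), $a+\sigma_0\le C\eta$ and $a+\sigma_1\ge-C\eta$. Hence (A.2) gives $\|e(t)\|_{L^1}\le C\Lambda\eta$.

In both cases Lemma 2.5, with $\Lambda^C$ in place of $\Lambda$, yields $|e_x|\le\Lambda^C$. Interpolation gives $\|e\|_\infty\le\Lambda^C\sqrt\eta$. The estimates for $u$ and $v$ follow from their definitions. ■
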